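# A packing proof of Gat's lower confidence bound for the expectation of a positive random variable

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gat showed that certain linear combinations of order statistics are finite sample lower confidence bounds for the expectation of any non-negative random variable. We prove his theorem, in full generality, by placing $n$ disjoint rectangles under the graph of the quantile function. The proof needs no confidence region for the cdf, no stochastic domination lemma and no separate treatment of atoms.

## 1. Introduction

A sample cannot show that the expectation of a non-negative random variable is small, since a rare and enormous value may have been missed. It can show that the expectation is large. For a single observation this is Markov's inequality, whose proof is a picture: the expectation is the area under the quantile function, so it is at least the area of any rectangle that fits there.

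For $n$ observations, the usual route to a lower confidence bound (LCB) is less direct. One evaluates the unknown cdf at the sample points, compares the resulting values with uniform variables to get a confidence region for the cdf, and converts that region into a bound on the expectation. When the distribution has atoms those values are not uniform, and the comparison requires an argument of its own.

We show that the picture behind Markov's inequality is enough for the general theorem of Gat [1]. The single rectangle is replaced by a stack of $n$ rectangles, whose total area is exactly the LCB.

## 2. Setup and theorem

Throughout, $X_1,\ldots,X_n$ are independent copies of a real random variable $X\ge 0$. Their sorted values are $X_{(1)}\le\cdots\le X_{(n)}$, and $X_{(0)}=0$. The distribution of $X$ is otherwise arbitrary, and $\mathbf{E}X=\infty$ is allowed. Likewise, $U_{(1)}\le\cdots\le U_{(n)}$ are the sorted values of independent variables $U_1,\ldots,U_n$, each uniform on $(0,1)$.

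**Theorem 1** (Gat [1]). *For $u\in[0,1]^n$, put $u_{n+1}=1$,*
$$p_u=\mathbf{P}\big(U_{(k)}\le u_k\text{ for }k=1,\ldots,n\big),$$
*and*
$$B_u=\sum_{k=1}^n(1-u_k)\big(X_{(k)}-X_{(k-1)}\big)=\sum_{k=1}^n(u_{k+1}-u_k)X_{(k)}.\tag{1}$$
*Then $\mathbf{P}(B_u\le\mathbf{E}X)\ge p_u$.*

The two sums in (1) agree because they give each $X_{(k)}$, $k\ge1$, the same coefficient.

*Proof:* For $0<t<1$, let $Q(t)$ be the least $x\ge0$ with $\mathbf{P}(X\le x)\ge t$. It exists because a cdf is right-continuous and tends to 1. The function $Q$ is non-decreasing, and
$$Q(t)\le x\iff t\le\mathbf{P}(X\le x),\tag{2}$$
so $Q(U_i)$ has the distribution of $X$. Hence $\mathbf{E}X=\int_0^1Q(t)\,dt$. Since the claim involves only the distribution of the sample, we may take $X_i=Q(U_i)$, and then $X_{(k)}=Q(U_{(k)})$.

The rectangles
$$R_k=(u_k,1)\times\big(X_{(k-1)},X_{(k)}\big],\qquad k=1,\ldots,n,$$
are disjoint and have total area $B_u$. With probability $p_u$ we have $U_{(k)}\le u_k$ for all $k$. In that case every point $(t,y)$ of every $R_k$ satisfies
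$$0<y\le X_{(k)}=Q(U_{(k)})\le Q(t).\tag{3}$$
The rectangles then lie under the graph of $Q$, so $B_u\le\int_0^1Q(t)\,dt=\mathbf{E}X$. $\square$

**Remarks** A tie in the sample, or a coordinate $u_k=1$, merely makes a rectangle empty. The rectangles are disjoint because they lie at different heights, so $u$ need not be monotone, and the weights $u_{k+1}-u_k$ may be negative.

## 3. Some comparison with earlier proofs

Bounding an expectation through a confidence region for the cdf goes back to Anderson [2], who treated bounded variables with a continuous cdf. Distribution-free LCBs for non-negative variables were also studied by Breth, Maritz and Williams [3]. We cite these two papers for priority and have not examined their proofs.

Gat's proof works with $F^-(x)=\mathbf{P}(X<x)$. It rests on three assertions, whose verification is left to the reader:

- (a) If $0=x_0\le x_1\le\cdots\le x_n$, then $\sum_k(1-F^-(x_k))(x_k-x_{k-1})\le\mathbf{E}X$.
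- (b) For $t\in[0,1]$, $\mathbf{P}(F^-(X)\le t)\ge t$.
- (c) Consequently, the sample can be coupled with independent uniform variables so that $U_i\ge F^-(X_i)$.

The coupling gives simultaneous bounds on the values $F^-(X_{(k)})$, and $B_u$ is then compared term by term with the sum in (a).

Later proofs of the mirror-image upper bound have the same structure. Phan, Thomas and Learned-Miller [4] use a domination lemma (their Lemma 2.2), a comparison of the means of ordered cdfs (Lemma 2.3), and a confidence region (equations (40)–(41)). Coppens and Patrinos [5] bound the mean by a sum involving the cdf $F$ at the sample points (Proposition III.1), and then prove a domination lemma for those values (Lemma III.2).

The proof in Section 2 never evaluates the cdf at a sample point. Assertions (b) and (c) are therefore not needed, and the only distributional fact used is (2), which is read off the definition of $Q$. The intermediate sum in (a) also disappears, as does the tail formula $\mathbf{E}X=\int_0^\infty\mathbf{P}(X\ge x)\,dx$ by which (a) is usually justified. The single inclusion (3) compares $B_u$ with $\mathbf{E}X$ directly.

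Both of our ingredients are known. The representation $X_{(k)}=Q(U_{(k)})$ is the classical quantile transform. The closest use of it that we know is in [5], where it serves to prove the domination lemma, after which the argument returns to the cdf through $F(Q(t))\ge t$. Bounding the area under the quantile function by rectangles appears in Snell and Griffiths [6], who use a Riemann sum with nodes $F(X_{(k)})$ in a Bayesian analysis presented for continuous $F$. Our contribution is only the shortcut: once the sample is written as $Q(U_i)$, the terms of $B_u$ are themselves disjoint rectangles under $Q$, and the other steps can be dropped.

## 4. Further research

The packing argument needs one quantile function shared by all the observations. Vlassis and Thomas [7] recently proved, by a much longer argument, the validity of Gaffke's test for the mean, which allows independent non-negative observations with different distributions. It would be interesting to know whether the version of Theorem 1 for independent observations with a common mean has a proof as short as the one above.

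## References

[1] Gat, Y. (2008). A rigorous lower confidence bound for the expectation of a positive random variable. *Electron. J. Statist.* **2**, 1021–1027. arXiv:0810.1374.

[2] Anderson, T. W. (1969). Confidence limits for the expected value of an arbitrary bounded random variable with a continuous distribution function. *Bull. Int. Statist. Inst.* **43**, 249–251.

[3] Breth, M., Maritz, J. S. and Williams, E. J. (1978). On distribution-free lower confidence limits for the mean of a nonnegative random variable. *Biometrika* **65**, 529–534.

[4] Phan, M., Thomas, P. S. and Learned-Miller, E. (2021). Towards practical mean bounds for small samples. arXiv:2106.03163.

[5] Coppens, P. and Patrinos, P. (2023). Ordered risk minimization: learning more from less data. arXiv:2303.09196.

[6] Snell, J. C. and Griffiths, T. L. (2025). Conformal prediction as Bayesian quadrature. arXiv:2502.13228.

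[7] Vlassis, N. and Thomas, P. S. (2026). An exact distribution-free test for means of nonnegative random variables. arXiv:2607.08415.
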